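\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rad}{\mathcal{R}}

\begin{document}

\title{The Generalization Neutrality Bound\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier that is trained to be neutral to some viewpoint should remain neutral on new data. For neutralized empirical risk minimization (NERM), Fukuchi and Sakuma expressed this guarantee as a uniform bound in terms of Rademacher complexity. The usual proof of such a bound rests on three separate theorems: McDiarmid's inequality, symmetrization with a ghost sample, and the contraction inequality. We give a proof that invokes none of the three. A four-line inequality about one sample point lets Hoeffding's exponential moment argument run directly from the uniform deviation to the Rademacher complexity. The proof has one induction, uses no ghost sample, is self-contained, and keeps every constant.

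\medskip\noindent{\bf Keywords:} neutrality, fairness, empirical risk minimization, Rademacher complexity, supermartingale
\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) chooses a {\em target hypothesis} $f$ that fits the training samples. In {\em neutralized ERM}, introduced by Fukuchi \& Sakuma~\cite{FS}, the learner is also given a {\em viewpoint hypothesis} $g$. It pays a penalty when $f$ systematically agrees or systematically disagrees with $g$.

{\bf Applications.}
Two examples from \cite{FS} show the purpose of the penalty. If $f$ recommends articles and $g$ predicts the reader's political opinion, the penalty works against a filter bubble. If $f$ screens job applicants and $g$ predicts a sensitive attribute, it works against indirect discrimination.

The penalty is computed on past cases, whereas neutrality matters on future ones. The main theorem of \cite{FS} connects the two: with probability at least $1-\delta$, the generalization neutrality risk of every $f\in\cF$ exceeds its empirical neutrality risk by at most
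\[
 2L_\psi\Rad_n(g\cF)+c\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
Here $\Rad_n$ is the Rademacher complexity, and the penalty is built from an $L_\psi$-Lipschitz function $\psi$ with values in $[0,c]$.

{\bf Our Contribution.}
We give a simpler proof of this theorem. It has two steps.

First, inside an expected supremum, we replace the deviation contributed by one sample point with a Rademacher term that no longer involves $\psi$ (Lemma~\ref{lem:one} in Section~\ref{sec:bound}). The idea is that the usual proof of contraction needs only one copy of $\psi$ with a plus sign and one with a minus sign. Symmetrization is normally used to produce these two copies. But the deviation $\int\psi(h)\,d\rho-\psi(h(x))$ already contains both, so symmetrization can be skipped.

Second, we make this replacement at one sample point after another. The resulting quantities form a supermartingale that starts at the Rademacher complexity term and ends at the uniform deviation. Thus the induction that removes $\psi$ also gives the tail bound. The whole argument is in Appendices~\ref{app:one}--\ref{app:main}.

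\section{Related Works}\label{sec:related}

Risk bounds in terms of Rademacher complexity were developed by Koltchinskii \& Panchenko~\cite{KP} and Bartlett \& Mendelson~\cite{BM}. The neutrality bound follows by applying such a bound twice, so all of its difficulty lies in the proof of the risk bound. The simplest such proof we know in the literature is the textbook one~\cite{MRT}, which has three stages.
\begin{enumerate}
 \item McDiarmid's inequality~\cite{McD} compares the uniform deviation with its mean. It is proved by induction along a Doob martingale, using Hoeffding's lemma~\cite{Hoe}.
 \item Symmetrization (see Gin\'e \& Zinn~\cite{GZ}) compares that mean with the Rademacher complexity of the class composed with $\psi$. It is proved by drawing a ghost sample and swapping points at random between the two samples.
 \item The contraction inequality of Ledoux \& Talagrand~\cite{LT} removes $\psi$. Its short proof, due to Meir \& Zhang~\cite{MZ}, consists of a one-coordinate inequality and a second induction.
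\end{enumerate}
Recent expositions~\cite{BSS,JWYZ} and a formalization~\cite{Son} likewise go through a separate symmetrization stage. Our proof keeps Hoeffding's lemma, one induction, and a one-coordinate inequality that is two elementary steps longer than that of Meir and Zhang. It drops the ghost sample, the swapping argument, and the other induction. The two intermediate quantities, namely the mean of the uniform deviation and the complexity of the composed class, are never needed.

Fukuchi \& Sakuma~\cite{FS} use the first two stages, but remove $\psi$ before introducing the signs. They attribute to the Lipschitz property the inequality
\[
 \E\sup_{h}\sum_i\bigl(\psi(h(x_i))-\psi(h(x_i'))\bigr)
 \le L_\psi\,\E\sup_{h}\sum_i\bigl(h(x_i)-h(x_i')\bigr),
\]
where $(x_i')$ is the ghost sample. This shortcut is not valid in general. Take $n=1$, inputs uniform on $\{0,1\}$, the two functions $h(x)=x$ and $h(x)=x-1$, and $\psi(t)=\min(|t|,1)$. The left side is $1/2$ and the right side is $0$. Their theorem is correct, and inserting the third stage repairs their proof.

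Several of our ingredients are borrowed. The last two lines of the proof of Lemma~\ref{lem:one} are the argument of Meir \& Zhang~\cite{MZ}, and the formulation with an arbitrary offset follows Maurer~\cite[Lemma~7]{Mau}. The interpolating quantity, with observed terms for the past and Rademacher terms for the future, is modeled on the relaxations for online learning of Rakhlin et al.~\cite{RSS}; see \cite{BDGR,WSS} for versions with randomly drawn future inputs. That literature also symmetrizes one round at a time, splits a supremum into halves, and removes Lipschitz losses coordinate by coordinate~\cite{RST,RSS}. Its connection with martingale tail bounds is studied in \cite{RS}. The exponential moment argument is that of Hoeffding~\cite{Hoe} and Azuma~\cite{Azu}. What we have not found in earlier work is the ghost-free proof of Lemma~\ref{lem:one} and its use to obtain the whole bound in one induction.

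\section{Empirical Risk Minimization}

Let $D_n=\{(x_i,y_i)\}_{i=1}^n$ consist of independent draws from a probability measure $\rho$ on $X\times\{-1,1\}$, and let $\cF$ be a nonempty class of measurable functions $X\to\R$. For a loss $\phi:\R\to[0,\infty)$, the empirical risk is $R_n(f)=\frac1n\sum_{i=1}^n\phi(y_if(x_i))$. Regularized ERM minimizes $R_n+\Omega$ for some $\Omega:\cF\to[0,\infty)$.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of $D_n$. A nonempty class $\cH$ of measurable functions $X\to\R$ has {\em Rademacher complexity}
\[
 \Rad_n(\cH)=\E_{D_n}\E_{\sigma}\sup_{h\in\cH}\frac1n\sum_{i=1}^n\sigma_ih(x_i).
\]
Since the signs are symmetric, $\Rad_n(-\cH)=\Rad_n(\cH)$.

We always average over signs first. Fixing one $h$ shows that the inner average above is nonnegative, so $\Rad_n(\cH)\in[0,\infty]$ is defined without any boundedness or integrability condition on $\cH$. As is implicit in \cite{FS} and in the textbook proof, the suprema that occur are taken to be measurable. For our theorems this is automatic when every member of $\cF$ is a pointwise limit of a sequence from a fixed countable subclass, as it is for linear classifiers on $\R^d$.

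\section{Generalization Neutrality Risk and Empirical Neutrality Risk}

\subsection{Relaxed neutrality risks}

Fix a measurable viewpoint hypothesis $g:X\to\R$. The product $g(x)f(x)$ is positive when the two hypotheses agree in sign and negative when they disagree. Both tendencies are measured through a function $\psi:\R\to[0,\infty)$.

\begin{definition}[relaxed neutrality risks \cite{FS}]
For $f\in\cF$, put
\[
 C^\pm_\psi(f,g)=\int\psi(\pm g(x)f(x))\,d\rho,\qquad
 C^\pm_{n,\psi}(f,g)=\frac1n\sum_{i=1}^n\psi(\pm g(x_i)f(x_i)).
\]
The {\em generalization neutrality risk} is $C_\psi=\max(C^+_\psi,C^-_\psi)$, and the {\em empirical neutrality risk} is $C_{n,\psi}=\max(C^+_{n,\psi},C^-_{n,\psi})$.
\end{definition}

In \cite{FS}, $\psi$ is chosen convex for the sake of optimization. We do not assume convexity.

\subsection{Neutralized empirical risk minimization}

Given a neutralization parameter $\eta>0$, NERM solves
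\begin{equation}\label{eq:nerm}
 \min_{f\in\cF}\ R_n(f)+\Omega(f)+\eta\,C_{n,\psi}(f,g).
\end{equation}

\section{Generalization Neutrality Risk Bound}\label{sec:bound}

We state the uniform bound and the two lemmas behind it, and then turn to the solution of \eqref{eq:nerm}. Write $g\cF=\{gf:f\in\cF\}$.

\subsection{Uniform bound}

\begin{theorem}[Fukuchi \& Sakuma {\cite[Theorem~2]{FS}}]\label{thm:main}
Let $\psi:\R\to[0,c]$ be $L_\psi$-Lipschitz and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $f\in\cF$,
\[
 C_\psi(f,g)\le C_{n,\psi}(f,g)+2L_\psi\Rad_n(g\cF)+c\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
\end{theorem}

The theorem covers the hinge function $\max(0,1-t)$ whenever $|gf|\le B$ for all $f\in\cF$. Indeed, clipping $t$ to $[-B,B]$ changes neither risk and gives $L_\psi=1$ and $c=1+B$.

For a measurable $h:X\to\R$, denote the deviation at a point $x$ by
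\[
 d_h(x)=\int\psi(h)\,d\rho-\psi(h(x)).
\]
The key step concerns a single input $x$ drawn according to $\rho$ and a single uniform sign $\sigma$.

\begin{lemma}\label{lem:one}
Let $\psi$ be as in Theorem~\ref{thm:main}. For any class $\cH$ and any $a:\cH\to\R$,
\[
 \E_x\sup_{h\in\cH}\bigl\{a(h)+d_h(x)\bigr\}
 \le \E_x\E_\sigma\sup_{h\in\cH}\bigl\{a(h)+2L_\psi\,\sigma h(x)\bigr\}.
\]
\end{lemma}

The only other ingredient is the classical estimate that one would use even if $\cF$ had a single element.

\begin{lemma}[Hoeffding \cite{Hoe}]\label{lem:hoe}
If a random variable $Z$ takes values in an interval of length $c$, then $\E e^{\lambda Z}\le e^{\lambda\E Z+\lambda^2c^2/8}$ for all $\lambda\in\R$.
\end{lemma}

\subsection{Bound for the NERM optimal hypothesis}

The second bound of \cite{FS} follows by comparing the optimal hypothesis with the zero function.

\begin{theorem}[Fukuchi \& Sakuma {\cite[Theorem~3]{FS}}]\label{thm:opt}
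In the setting of Theorem~\ref{thm:main}, suppose that $\cF$ contains the zero function $f_0$ and that $\Omega(f_0)=0$. With probability at least $1-\delta$, every solution $\hat f$ of \eqref{eq:nerm} satisfies
\[
 C_\psi(\hat f,g)\le\psi(0)+\frac{\phi(0)}{\eta}+2L_\psi\Rad_n(g\cF)+c\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
\end{theorem}

\section{Conclusion}

We have proved both generalization neutrality bounds for NERM, with their original constants, from a one-sample inequality and one induction. The neutrality risk enters the proof of Theorem~\ref{thm:main} only in its last paragraph. The same argument therefore proves the usual Rademacher risk bound for a bounded Lipschitz margin loss, on taking $(x,y)$ as the input and $h(x,y)=yf(x)$.

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

\begin{proof}
Give half of $a(h)$ to each of the two terms of $d_h(x)$, and maximize them separately:
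\begin{align*}
 &\E_x\sup_h\bigl\{a(h)+d_h(x)\bigr\}\\
 &\quad\le \sup_h\Bigl\{\tfrac{a(h)}2+\E_x\psi(h(x))\Bigr\}
      +\E_x\sup_{h'}\Bigl\{\tfrac{a(h')}2-\psi(h'(x))\Bigr\}\\
 &\quad\le \E_x\sup_{h,h'}\Bigl\{\tfrac{a(h)+a(h')}2+\psi(h(x))-\psi(h'(x))\Bigr\}\\
 &\quad\le \E_x\sup_{h,h'}\Bigl\{\tfrac{a(h)+a(h')}2+L_\psi h(x)-L_\psi h'(x)\Bigr\}\\
 &\quad= \E_x\Bigl[\tfrac12\sup_h\bigl\{a(h)+2L_\psi h(x)\bigr\}
      +\tfrac12\sup_{h'}\bigl\{a(h')-2L_\psi h'(x)\bigr\}\Bigr].
\end{align*}
The second inequality is $\sup\E\le\E\sup$. For the third, bound $\psi(h(x))-\psi(h'(x))$ by $L_\psi|h(x)-h'(x)|$. The absolute value can then be dropped, because exchanging $h$ and $h'$ leaves $a(h)+a(h')$ unchanged. The last line is the required average over $\sigma=\pm1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hoe}}

\begin{proof}
We recall the standard argument. The function $K(\lambda)=\ln\E e^{\lambda Z}$ has $K(0)=0$ and $K'(0)=\E Z$. Its second derivative is the variance of $Z$ under the law with density $e^{\lambda Z}/\E e^{\lambda Z}$. This is at most $c^2/4$, since $Z$ is within $c/2$ of the midpoint of the interval. Taylor's theorem gives $K(\lambda)\le\lambda\E Z+\lambda^2c^2/8$.
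\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We may assume that $\psi$ is nonconstant and that $\Rad_n(g\cF)<\infty$, since otherwise the claim is trivial. Let $\cH$ be either $g\cF$ or $-g\cF$. For $0\le k\le n$, define
\[
 V_k(x_1,\dots,x_k)=\E_{>k}\,\sup_{h\in\cH}\Bigl\{\sum_{i\le k}d_h(x_i)+2L_\psi\sum_{i>k}\sigma_ih(x_i)\Bigr\},
\]
where $\E_{>k}$ averages over $\sigma_i$ and $x_i$ for $i>k$. After the average over signs, the integrand is at least $-kc$, so the inputs can be integrated in any order. The two ends of the sequence are
\[
 V_0=2L_\psi n\,\Rad_n(g\cF),\qquad V_n=\sup_{h\in\cH}\sum_{i=1}^nd_h(x_i).
\]

Fix $k\ge1$ and $x_1,\dots,x_{k-1}$. As a function of $x_k$, the quantity $V_k$ has two properties.
\begin{enumerate}
 \item[(i)] {\em Its mean is at most $V_{k-1}$.} To see this, apply Lemma~\ref{lem:one} with
 \[
  a(h)=\sum_{i<k}d_h(x_i)+2L_\psi\sum_{i>k}\sigma_ih(x_i),
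 \]
 and take $\E_{>k}$ of both sides.
 \item[(ii)] {\em It varies by at most $c$.} Indeed, $x_k$ enters only through the term $-\psi(h(x_k))$, which lies in $[-c,0]$ for every $h$.
\end{enumerate}
In particular, finiteness passes from $V_{k-1}$ to $V_k$. For $\lambda>0$, Lemma~\ref{lem:hoe} gives $\E_{x_k}e^{\lambda V_k}\le e^{\lambda V_{k-1}+\lambda^2c^2/8}$, and so by induction
\[
 \E\,e^{\lambda V_n}\le e^{\lambda V_0+n\lambda^2c^2/8}.
\]
With $t=c\sqrt{n\ln(2/\delta)/2}$ and $\lambda=4t/(nc^2)$, Markov's inequality yields
\[
 \Pr(V_n>V_0+t)\le e^{-\lambda t+n\lambda^2c^2/8}=e^{-2t^2/(nc^2)}=\delta/2 .
\]

Hence, with probability at least $1-\delta$, we have $V_n\le V_0+t$ for both choices of $\cH$. After division by $n$, this says that for every $f\in\cF$ and both signs,
\[
 C^\pm_\psi(f,g)\le C^\pm_{n,\psi}(f,g)+2L_\psi\Rad_n(g\cF)+c\sqrt{\frac{\ln(2/\delta)}{2n}} .
\]
Taking the maximum over the two signs completes the proof.
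\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
We argue as in \cite{FS}. Since $R_n$ and $\Omega$ are nonnegative and $\hat f$ does at least as well as $f_0$ in \eqref{eq:nerm},
\[
 \eta\,C_{n,\psi}(\hat f,g)\le R_n(f_0)+\Omega(f_0)+\eta\,C_{n,\psi}(f_0,g)=\phi(0)+\eta\,\psi(0).
\]
Divide by $\eta$ and substitute into Theorem~\ref{thm:main}, which applies to $\hat f$ because it holds for all $f\in\cF$ at once.
\end{proof}

\end{document}
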